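# Tight Multi-Pass Convergence Guarantees for the Dual Coordinate Descent Algorithm for SVMs

Claude

*Autonomous unpublished manuscript*

This paper gives new linear convergence guarantees for cyclic coordinate descent on the dual problem of support vector machines. The best existing guarantees bound the progress of the worst single pass. By analyzing all passes jointly, we obtain a rate that holds for every kernel matrix and starting point, is never worse than the single-pass rate, and can be better by a factor of order $m^2$ for $m$ training points. We also determine the worst-case eventual rate with its exact leading constant: $1/(4\mu\sin^2(\pi/n))$ passes per unit of $\ln(1/\epsilon)$, where $n$ is the number of points on the margin and $\mu$ the least eigenvalue of a nonsingular principal submatrix of their normalized kernel matrix. These results correct and strengthen a theorem of Allauzen, Cortes and Mohri.

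## 1. Introduction

Dual coordinate descent is a standard method for training support vector machines (SVMs) [6]. Allauzen, Cortes and Mohri [1] showed how to run it with rational kernels using automata operations. Building on Luo and Tseng [10], they also stated an explicit guarantee: after an unspecified number of updates, each pass over the data multiplies the optimality gap by at most $1-1/\eta$, where $\eta$ is expressed through the spectrum of the kernel matrix.

Guarantees of this form have since been improved considerably. Wang and Lin [15] proved one that holds from the first pass. Norm estimates for the triangular part of the Hessian give better constants for strongly convex problems [11, 9, 13]; see also [16] for linear systems. Recently, Gladin and Ibodova [4] and Park [12] showed that, for a nonsingular Hessian, the exact single-pass factor of the unconstrained iteration remains valid under box constraints. The bound of [4] also extends to singular Hessians.

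For nonsingular kernel matrices, the single-pass constant therefore cannot be improved. Training time, however, depends on the cumulative effect of many passes, and here a gap has remained even without constraints. For a normalized matrix with least eigenvalue $\mu$, Sun and Ye [13] give a worst-case upper bound $\eta=m^2/\mu$ and a lower bound of about $m^2/(4\pi^2\mu)$.

This paper analyzes the cumulative effect directly. We show that the operator norm in the single-pass bound can be replaced by a numerical radius. One consequence is that the factor $m^2$ need only multiply the inverse of the *second* smallest eigenvalue. We also prove an upper bound matching the leading constant in the lower bound of [13], with box constraints, singular kernel matrices and multiple solutions all allowed. To our knowledge, both results are new. They apply to the automata-based algorithm of [1], which produces the same dual iterates.

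Section 2 sets the notation, reviews earlier guarantees, and shows that the constant of [1] is invalid for singular matrices. Section 3 proves the main theorem. Section 4 gives the worst-case guarantee, and Section 5 shows in what sense both results are tight.

## 2. Preliminaries

### 2.1. *Coordinate descent for SVMs*

For a kernel matrix $K$ and labels $y_i$, the dual SVM problem without offset minimizes $\frac12\alpha^\top Q\alpha-\mathbf 1^\top\alpha$ over $[0,C]^m$, where $Q_{ij}=y_iy_jK_{ij}$. A coordinate with $Q_{ii}=0$ is decoupled from the others and solved by its first update, so we discard it. Rescaling $\alpha_i$ by $\sqrt{Q_{ii}}$ preserves the updates and the objective values. It thus suffices to study

$$\min_{\alpha\in\mathcal A}\ F(\alpha)=\tfrac12\alpha^\top Q\alpha-b^\top\alpha, \tag{1}$$

where $\mathcal A$ is a compact box and $Q$ is positive semi-definite (PSD) with unit diagonal. We assume $m\ge3$ and write

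$$Q=UU^\top=I+L+L^\top,$$

where the rows $u_i^\top$ of $U$ are unit vectors and $L$ is strictly lower triangular. The conjugate transpose of $x$ is $x^H$, and $\|x\|_N^2=x^HNx$.

The algorithm starts from any $\alpha^0\in\mathcal A$ and minimizes $F$ exactly over each coordinate in cyclic order. We denote by $\alpha^r$ the point reached after $r$ updates.

Let $F^*$ be the optimal value, $\mathcal A^*$ the solution set, and $\Pi$ the Euclidean projection onto $\mathcal A^*$. Define

$$\Delta_k=F(\alpha^{km})-F^*,\qquad e_k=\alpha^{km}-\Pi(\alpha^{km}),\qquad d_k=\alpha^{km}-\alpha^{(k-1)m}.$$

For $\alpha^*\in\mathcal A^*$, $g=\nabla F(\alpha^*)$ and $\alpha\in\mathcal A$, the optimality conditions give

$$F(\alpha)-F^*=\tfrac12\|\alpha-\alpha^*\|_Q^2+\sum_i|g_i|\,|\alpha_i-\alpha_i^*|. \tag{2}$$

Hence $U^\top\alpha^*$, $g$, and the coordinates $\alpha_i^*$ with $g_i\ne0$ are the same for all solutions.

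Following [4], a PSD matrix $M$ is a *growth matrix* if $F(\alpha)-F^*\ge\frac12\|\alpha-\Pi(\alpha)\|_M^2$ for all $\alpha\in\mathcal A$. By Hoffman's bound [5], every problem (1) has a growth matrix $\nu I$ with $\nu>0$ [4, Section 3.1].

### 2.2. *Single-pass guarantees*

For normalized kernels, Theorem 1 of [1] asserts that, for all sufficiently large $r$,

$$F(\alpha^{r+m})-F^*\le\Big(1-\frac1\eta\Big)\big(F(\alpha^r)-F^*\big) \tag{3}$$

with $\eta=2m\big(\sqrt2+\lambda^+_{\min}(Q)^{-1/2}+\lambda_{\max}(Q)^{1/2}\big)^6$, where $\lambda^+_{\min}$ is the least non-zero eigenvalue. The proof bounds a Hoffman constant by $\lambda^+_{\min}(Q)^{-1/2}$, which overlooks the box. The following example shows that the statement itself fails.

Take $C=1$, $\alpha^0=0$, $c=\cos2\phi\in(0,1)$, and

$$u_1=(0,1),\quad u_2=(0,-1),\quad u_3=(\cos\phi,\sin\phi),\quad u_4=(\cos\phi,-\sin\phi).$$

The first pass gives $(1,1,1,1-c)$. The first two partial derivatives then equal $\pm(\alpha_3-\alpha_4)\sin\phi-1<0$, so those coordinates stay at $1$. The other updates are $\alpha_3\leftarrow1-c\alpha_4$ and $\alpha_4\leftarrow1-c\alpha_3$. Thus $\Delta_{k+1}=c^4\Delta_k>0$ for all $k\ge1$. The non-zero eigenvalues of $Q$ are $1+c$ and $3-c$, so the asserted $\eta$ is below $41{,}000$ for every $c$. This contradicts (3) for $c$ close to $1$.

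An example in [4] already excludes global bounds depending only on the normalized Hessian. Its trajectory terminates, however, so it does not contradict an eventual bound.

Our point of comparison is the following result [4, Theorems 1 and 2]. If $M$ is a growth matrix, $0\le\theta<1$, and $N=Q+\theta M$ is positive definite, then $\Delta_{k+1}\le(1-1/\eta_{\rm one})\Delta_k$ with

$$\eta_{\rm one}=1+\frac1{1-\theta}\ \sup_{x,y\ne0}\frac{|y^HLx|^2}{\|y\|^2\,\|x\|_N^2}. \tag{4}$$

When $Q$ is nonsingular, $\theta=0$ and the solution is interior, some starting point attains this factor.

## 3. Convergence Guarantees over Multiple Passes

Let $Z$ be the complex linear span of $\mathcal A^*-\mathcal A^*$, so that $Z=\{0\}$ when the solution is unique. Our main result restricts the vector $y$ in (4) to be parallel to $x$ modulo $Z$.

**Theorem 1.** *Let $M$ be a growth matrix and let $0\le\theta<1$ be such that $N=Q+\theta M$ is positive definite. Then, for every starting point and all $k\ge0$,*

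$$\Delta_k\le\frac{6}{1-\theta}\Big(1+\frac k\eta\Big)\Big(1-\frac1\eta\Big)^k\Delta_0 \tag{5}$$

*with*

$$\eta=1+\frac1{1-\theta}\sup\left\{\frac{|y^HLx|^2}{\|y\|^2\,\|x\|_N^2}\ :\ 0\ne x\in\mathbb C^m,\ \ 0\ne y\in\mathbb Cx+Z\right\}. \tag{6}$$

The theorem applies to every instance, for example with $M=\nu I$ and $\theta=1/2$, and always $\eta\le\eta_{\rm one}$. For fixed $\theta$, relative accuracy $\epsilon$ is reached within $\eta\,(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1))$ passes. Some prefactor in (5) is unavoidable, since a single pass can attain (4).

When $Q$ is nonsingular we can take $\theta=0$, which gives

$$\eta=1+\max_{x\in\mathbb C^m,\ \|x\|=1}\frac{|x^HLx|^2}{x^HQx}. \tag{7}$$

Without constraints the iteration is linear, and the classical computation behind the Ostrowski–Reich theorem (see [14]) bounds its eigenvalues in terms of (7). Theorem 1 shows that this rate survives any pattern of clipped updates. It has the following spectral consequences.

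**Corollary 2.** *Let $Q$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_m$, and let $\eta$ be given by (7).*

*(a) For every order of the training points, $\displaystyle\eta\le\frac1{4\lambda_1}+\frac{m^2}{\lambda_2}$.*

*(b) If the order is drawn uniformly at random once and kept for all passes, then $\displaystyle\mathbb E[\eta]\le m+\frac13\sum_{j=1}^m\frac j{\lambda_j}$.*

Part (b) applies to an i.i.d. sample processed in its given order, conditionally on the unordered sample. If $\lambda_j\ge cj^2\lambda_1$ for a constant $c>0$, it gives $\mathbb E[\eta]=O(\lambda_1^{-1}\log m)$. Section 5 compares both parts with $\eta_{\rm one}$.

We start from two inequalities that also underlie (4).

**Lemma 3 ([4]).** *For all $k\ge1$,*

$$\tfrac12\|d_k\|^2\le\Delta_{k-1}-\Delta_k,\qquad \Delta_k+\tfrac12\|e_k\|_Q^2\le d_k^\top Le_k .$$

**Proof.** Let $h_i$ be the $i$th partial derivative of $F$ just after coordinate $i$ is updated in pass $k$. Then $h=\nabla F(\alpha^{km})-L^\top d_k$, and $h_i(\beta_i-\alpha_i^{km})\ge0$ for all $\beta\in\mathcal A$. That update decreases $F$ by $\frac12d_{k,i}^2-h_id_{k,i}\ge\frac12d_{k,i}^2$, which gives the first inequality. The second follows from $h^\top e_k\le0$ and $\Delta_k=\nabla F(\alpha^{km})^\top e_k-\frac12\|e_k\|_Q^2$. □

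A single-pass analysis treats $d_k$ and $e_k$ as unrelated vectors. But modulo $Z$, the sequence $(d_k)$ is the difference sequence of $(e_k)$, so their Fourier transforms are parallel. Frequency-domain arguments of this kind come from the stability theory of nonlinear feedback systems [17], and weighted versions were used for first-order methods in [8]. Step 2 below follows an idea of Datko [2].

**Proof of Theorem 1.** Put $\gamma=\eta-1$. If $\gamma=0$, then $x^HLx=0$ for all complex $x$, so $L=0$ and $\Delta_1=0$. Assume $\gamma>0$. Lemma 3, the growth inequality and (2) give

$$(1-\theta)\Delta_k\le d_k^\top Le_k-\tfrac12\|e_k\|_N^2\quad(k\ge1),\qquad \tfrac12\|e_k\|_N^2\le(1+\theta)\Delta_k\quad(k\ge0). \tag{8}$$

Let $R$ be the radius of convergence of $\sum_k\Delta_kt^k$. Completing the square in (8) and using Lemma 3 yields $(1-\theta)\Delta_k\le\|LN^{-1/2}\|^2(\Delta_{k-1}-\Delta_k)$. Hence $R>1$.

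*Step 1: a weighted sum of the gaps.* Fix $t$ with $1<t<\min(R,1+1/\gamma)$. Extend the sequences by $e_k=e_0$ and $d_k=0$ for $k\le0$. Then $d_k-(e_k-e_{k-1})\in Z$ for all $k\in\mathbb Z$. On the circle $|\zeta|=\sqrt t$, define

$$E(\zeta)=\sum_{k\in\mathbb Z}e_k\zeta^k,\qquad D(\zeta)=\sum_{k\in\mathbb Z}d_k\zeta^k .$$

Both series converge absolutely. For negative $k$ this holds because $t>1$. For positive $k$ it holds because $t<R$ and both $\|e_k\|^2$ and $\|d_{k+1}\|^2$ are $O(\Delta_k)$.

Since $D-(1-\zeta)E\in Z$, definition (6) gives, at each point of the circle,

$$|D^HLE|\le\sqrt{(1-\theta)\gamma}\,\|D\|\,\|E\|_N\le\tfrac12(1-\theta)\gamma\|D\|^2+\tfrac12\|E\|_N^2 .$$

Averaging over the circle and applying Parseval's identity, we obtain

$$\sum_{k\ge1}t^k\Big(d_k^\top Le_k-\tfrac12\|e_k\|_N^2\Big)\le\frac{(1-\theta)\gamma}2\sum_{k\ge1}t^k\|d_k\|^2+\frac{t}{2(t-1)}\|e_0\|_N^2 .$$

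Let $H=\sum_{k\ge1}t^k\Delta_k$, and note that $\sum_{k\ge1}t^k(\Delta_{k-1}-\Delta_k)=t\Delta_0+(t-1)H$. By (8) and Lemma 3,

$$H\le\gamma\big(t\Delta_0+(t-1)H\big)+\frac{1+\theta}{1-\theta}\,\frac t{t-1}\,\Delta_0 .$$

With $s=\gamma(t-1)\in(0,1)$, this rearranges to

$$H\le\frac t{t-1}\left(\frac2{(1-\theta)(1-s)}-1\right)\Delta_0 . \tag{9}$$

*Step 2: $R\ge1+1/\gamma$.* Suppose otherwise. Apply (9) to the trajectory restarted at pass $j$, which has the same radius $R$. There is then a constant $B>1$ such that, for all $j$ and all $t\in[\frac{1+R}2,R)$,

$$T_j:=\sum_{k\ge j}t^k\Delta_k\le B\,t^j\Delta_j .$$

It follows that $T_{j+1}=T_j-t^j\Delta_j\le(1-1/B)T_j$, and so $R\ge t/(1-1/B)$. Letting $t\to R$ gives a contradiction. Thus (9) holds for every $s\in(0,1)$.

*Step 3: the individual gaps.* The gaps are non-increasing, so $H\ge\frac t{t-1}(t^k-1)\Delta_k$. Together with (9) and $\Delta_k\le\Delta_0$, this gives

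$$t^k\Delta_k\le\frac{2\Delta_0}{(1-\theta)(1-s)} .$$

For $k\ge1$ choose $s=k/(\eta+k)$. Then $1/(1-s)=1+k/\eta$ and

$$t^{-k}=\Big(1-\frac1\eta\Big)^k\Big(1+\frac1{\eta+k-1}\Big)^k\le3\Big(1-\frac1\eta\Big)^k .$$

This proves (5), the case $k=0$ being immediate. □

**Proof of Corollary 2.** Let $J=L-L^\top$. For a unit vector $x$, put $a=x^HQx\in[\lambda_1,m]$. The real part of $x^HLx$ is $(a-1)/2$, and its imaginary part has modulus $|x^HJx|/2$. Therefore

$$1+\frac{|x^HLx|^2}a=\frac{(1+a)^2+|x^HJx|^2}{4a}\le\frac1{4\lambda_1}+\frac{m+2}4+\frac{|x^HJx|^2}{4a}. \tag{10}$$

Write $x=\sum_jx_jv_j$ in a real orthonormal eigenbasis of $Q$. Since $J$ is antisymmetric, $v_j^\top Jv_j=0$.

(a) Let $x'=x-x_1v_1$. Then $x^HJx=x'^HJx+\bar x_1v_1^\top Jx'$, so $|x^HJx|\le2\|J\|\,\|x'\|$. We have $\|x'\|^2\le a/\lambda_2$, and $\|J\|\le m-1$ because $|Q_{pq}|\le1$. The last term of (10) is thus at most $(m-1)^2/\lambda_2$. Finally, $\operatorname{Tr}Q=m$ implies $\lambda_2\le2$, so $(m+2)/4\le(2m-1)/\lambda_2$.

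(b) Keep the labels of the points fixed. Then $J_{pq}=\sigma_{pq}Q_{pq}$ for $p\ne q$, where $\sigma_{pq}=1$ if $q$ precedes $p$ and $\sigma_{pq}=-1$ otherwise. Put $\hat J_{ij}=v_i^\top Jv_j$. By the Cauchy–Schwarz inequality,

$$|x^HJx|^2\le4\Big|\sum_{i<j}\hat J_{ij}\bar x_ix_j\Big|^2\le4a\sum_{i<j}\frac{\hat J_{ij}^2}{\lambda_j}.$$

Fix $i<j$. We have $\hat J_{ij}=\sum_{p<q}\sigma_{pq}X_{pq}$ with $X_{pq}=Q_{pq}(v_{ip}v_{jq}-v_{iq}v_{jp})$. Signs of disjoint pairs are uncorrelated, and $\mathbb E[\sigma_{pq}\sigma_{pq'}]=1/3$ for distinct $p,q,q'$. Hence

$$\mathbb E[\hat J_{ij}^2]=\frac13\sum_{p<q}X_{pq}^2+\frac13\sum_p\Big(\sum_qX_{pq}\Big)^2\le\frac13+\frac{\lambda_j^2}3\sum_pv_{ip}^2v_{jp}^2 .$$

Here we used Lagrange's identity for the first sum, and $\sum_qX_{pq}=(\lambda_j-\lambda_i)v_{ip}v_{jp}$ for the second. Since $\sum_iv_{ip}^2=1$ and $\sum_j\lambda_j=m$, (10) gives

$$\mathbb E[\eta]\le\frac1{4\lambda_1}+\frac{m+2}4+\frac13\sum_j\frac{j-1}{\lambda_j}+\frac m3\le m+\frac13\sum_j\frac j{\lambda_j}.\qquad\square$$

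## 4. Worst-Case Guarantee for Arbitrary Kernel Matrices

This section gives a closed-form replacement for the constant of [1], with no assumption of rank, uniqueness or strict complementarity.

Let $S=\{i:g_i=0\}$ be the set of points on the margin, and let $n=\max(3,|S|)$. Let $\mu$ be the least eigenvalue among the nonsingular principal submatrices of $Q_{SS}$, with $\mu=1$ if $S$ is empty. If $Q$ is nonsingular, then $\mu\ge\lambda_{\min}(Q)$. In the example of Section 2.2, $\mu=1-c$. Define

$$\Gamma(n,\mu)=\left(\frac1{2\sqrt\mu\,\sin(\pi/n)}+2\sqrt n\right)^2=\frac{1+O(\sqrt{\mu/n})}{4\mu\sin^2(\pi/n)} .$$

**Theorem 4.** *For every problem (1) and every starting point, the inequality*

$$F(\alpha^{r+km})-F^*\le3\Big(1-\frac1\eta\Big)^k\big(F(\alpha^r)-F^*\big)\qquad(r\ge r_0,\ k\ge0) \tag{11}$$

*holds for each of the following choices.*

*(a) $\eta=\Gamma(n,\mu)$ and $r_0=r_1+m$, where $r_1$ is the first index with $F(\alpha^{r_1})-F^*<\frac12\min_{i\notin S}g_i^2$, an empty minimum being $+\infty$.*

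*(b) $\eta=4\Gamma(m,\nu)$ and $r_0=0$, where $\nu I$ is any growth matrix with $\nu>0$.*

Part (b) gives an explicit bound on the index $r_1$ of part (a). The proof uses two lemmas. The first is a form of Hoffman's bound [5], which we prove in order to fix its constant.

**Lemma 5.** *If $\alpha\in\mathcal A$ agrees with the solutions outside $S$, then $e=\alpha-\Pi(\alpha)$ satisfies $\mu\|e\|^2\le\|e\|_Q^2$.*

**Proof.** Restrict all vectors, and the rows of $U$, to $S$. Let $V=\operatorname{span}\{u_i:i\in S\}$. By (2), the solutions are the points of the box with a prescribed value of $U^\top\alpha$. The optimality conditions of the projection give $e=Uw+p$, with $w\in V$ and $p$ in the normal cone of the box at $\Pi(\alpha)$. In particular $p^\top e\le0$. Choose such a representation in which $p$ has minimal support.

The vectors $u_i$ with $p_i=0$ span $V$. Otherwise, some $w'\in V$ would have $Uw'$ non-zero and supported inside the support of $p$. Take the $t$ of least modulus for which a non-zero coordinate of $p$ vanishes in $p-tUw'$. No sign is reversed, so $(w+tw',\,p-tUw')$ would be a representation with smaller support.

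These vectors therefore contain a basis of $V$, on whose indices $e_i=u_i^\top w$. Thus $\|e\|^2\ge\mu\|w\|^2$, and

$$\|e\|^2\le e^\top Uw\le\|e\|_Q\,\|w\|\le\|e\|_Q\,\|e\|/\sqrt\mu .\qquad\square$$

The second lemma splits off a part of $L$ whose contribution will nearly telescope across passes.

**Lemma 6.** *Suppose that $Q$ has at most $n$ rows, and let $\omega=1/(2\sin(\pi/n))$. There is a matrix $G$ with $\|G\|\le\sqrt{n/3}$ such that, for all $x$,*

$$\|(L-UG)x\|\le\omega\|x\|+\sqrt{n/12}\,\|x\|_Q .$$

**Proof.** By adding unit vectors and padding $x$ with zeros, we may assume that there are exactly $n$ rows. Let $s_j=\sum_{i\le j}x_iu_i$, so that $(Lx)_i=u_i^\top s_{i-1}$ and $\|s_n\|=\|x\|_Q$. Define

$$Gx=\frac1n\sum_{j=0}^{n-1}s_j=\sum_{i=1}^n\frac{n-i}n\,x_iu_i .$$

The Cauchy–Schwarz inequality gives $\|G\|\le\sqrt{n/3}$. Since the $u_i$ are unit vectors,

$$\|(L-UG)x\|^2\le\sum_{j=0}^{n-1}\|s_j-Gx\|^2 .$$

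Write $s_j=q_j+\frac jns_n$. Then $q_0=q_n$ and

$$\sum_{j=1}^n\|q_j-q_{j-1}\|^2=\|x\|^2-\|s_n\|^2/n\le\|x\|^2 .$$

The least non-zero eigenvalue of the Laplacian of the $n$-cycle is $\omega^{-2}$. This gives the discrete Wirtinger inequality [3], namely $\sum_{j<n}\|q_j-\bar q\|^2\le\omega^2\|x\|^2$, where $\bar q$ is the mean of $q_0,\dots,q_{n-1}$. The squared deviations of the numbers $j/n$, $0\le j<n$, from their mean sum to at most $n/12$. The triangle inequality completes the proof. □

**Proof of Theorem 4.** We first reduce (a) to the coordinates in $S$. The index $r_1$ is finite by Theorem 1. For $r\ge r_1$ and $i\notin S$, (2) gives

$$|\nabla_iF(\alpha^r)-g_i|\le\|\alpha^r-\alpha^*\|_Q<|g_i| .$$

After an update of such a coordinate, its partial derivative is non-zero and has the sign of $g_i$. The coordinate therefore equals the endpoint $\alpha_i^*$. From $r_0$ on, the algorithm is cyclic coordinate descent on $S$, the gap equals $\frac12\|\alpha-\Pi(\alpha)\|_Q^2$, and Lemma 5 applies.

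The constants do not depend on the order of the coordinates, so we may relabel them and take $r=0$. In case (a), restrict the problem to $S$ and set $c=1$. In case (b), set $c=2$ and read $(m,\nu)$ for $(n,\mu)$ below. With $\delta_k=2\Delta_k$, Lemma 3 and (2) give in both cases

$$\delta_k\le c\,d_k^\top Le_k,\qquad\|d_k\|^2\le\delta_{k-1}-\delta_k,\qquad\mu\|e_k\|^2\le\delta_k,\qquad\|e_k\|_Q^2\le\delta_k . \tag{12}$$

Let $z_k=U^\top e_k$ and $\varphi_k=z_k^\top Ge_k$, so that $|\varphi_k|\le\sqrt{n/(3\mu)}\,\delta_k$. Because $U^\top\Pi(\cdot)$ is constant, $U^\top d_k=z_k-z_{k-1}$. Consequently

$$d_k^\top UGe_k=\varphi_k-\varphi_{k-1}-z_{k-1}^\top G(e_k-e_{k-1}).$$

The map $\alpha\mapsto\alpha-\Pi(\alpha)$ is non-expansive, so $\|e_k-e_{k-1}\|\le\|d_k\|$. Put

$$\Omega=\frac\omega{\sqrt\mu}+\sqrt{\frac n{12}}+\sqrt{\frac n3}=\frac\omega{\sqrt\mu}+\frac{\sqrt{3n}}2 .$$

Lemma 6, (12) and $\delta_k\le\delta_{k-1}$ now give

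$$\begin{aligned}\delta_k&\le c\,\Omega\,\|d_k\|\sqrt{\delta_{k-1}}+c(\varphi_k-\varphi_{k-1})\\&\le\tfrac12c^2\Omega^2(\delta_{k-1}-\delta_k)+\tfrac12\delta_{k-1}+c(\varphi_k-\varphi_{k-1}).\end{aligned}$$

Equivalently,

$$\delta_{k-1}\le(c^2\Omega^2+2)(\delta_{k-1}-\delta_k)+2c(\varphi_k-\varphi_{k-1}).$$

Summing over $k>j$ and using $\delta_k\to0$ and $\varphi_k\to0$, we obtain

$$T_j:=\sum_{k\ge j}\delta_k\le c^2\Big(\Omega^2+2+2\sqrt{\frac n{3\mu}}\Big)\delta_j\le c^2\,\Gamma(n,\mu)\,\delta_j=\eta\,\delta_j .$$

The last inequality holds because $\omega\ge1/\sqrt3$ and $\Gamma(n,\mu)-\Omega^2=(4-\sqrt3)\,\omega\sqrt{n/\mu}+13n/4$.

We conclude with a standard argument for monotone energies (see [7]). Since $T_{j+1}\le(1-1/\eta)T_j$, we have $T_j\le\eta(1-1/\eta)^j\delta_0$. Let $\ell=\lceil\eta\rceil-1$. As $\eta\ge12$, we have $(1-1/\eta)^{-\ell}\le(1-1/\eta)^{-\eta}<3$. For $k\le\ell$, (11) therefore follows from $\delta_k\le\delta_0$. For $k>\ell$, monotonicity gives

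$$\delta_k\le\frac{T_{k-\ell}}{\ell+1}\le\Big(1-\frac1\eta\Big)^{k-\ell}\delta_0\le3\Big(1-\frac1\eta\Big)^k\delta_0 .\qquad\square$$

The reduction to $S$ has two further consequences. First, (12) with $c=1$ implies $\delta_k\le(\|L\|^2/\mu)(\delta_{k-1}-\delta_k)$, and $\|L\|^2\le\frac12\operatorname{Tr}(Q_{SS}^2)$. The single-pass statement (3) of [1] is therefore true for every $Q$, and all $r\ge r_1+m$, with $\eta=1+n\lambda_{\max}(Q)/(2\mu)$.

Second, if the points on the margin are linearly independent, then (7) applies to $Q_{SS}$ from that time on, even when $Q$ is singular.

## 5. Optimality of the Guarantees

Suppose that $Q$ is nonsingular and the solution is interior. Near the solution no update is clipped, and a pass multiplies the error by $I-W^{-1}Q$, where $W=I+L$. Let $\rho<1$ be the spectral radius of this matrix and put $\eta_{\rm true}=1/(1-\rho^2)$. For almost every nearby starting point, $\Delta_k^{1/k}\to1-1/\eta_{\rm true}$. Since $b$ can always be chosen to make the solution interior, Theorem 1 with $\theta=0$ implies

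$$\eta_{\rm true}\le\eta\le\eta_{\rm one}.$$

The first inequality is asymptotically an equality for every singular kernel matrix regularized by a small ridge.

**Theorem 7.** *Let $Q_0=I+L_0+L_0^\top$ be PSD and singular, and let $P$ be the orthogonal projection onto its kernel. For $Q=(1-\mu)Q_0+\mu I$ and $\theta=0$, as $\mu\downarrow0$,*

$$\mu\,\eta_{\rm true}\to\|PL_0P\|^2,\qquad\mu\,\eta\to\|PL_0P\|^2,\qquad\mu\,\eta_{\rm one}\to\|L_0P\|^2 .$$

**Proof.** We have $L\to L_0$ and $\mu Q^{-1}\to P$. Since $\eta_{\rm one}=1+\|LQ^{-1/2}\|^2$, the third limit follows.

Next, consider any sequence $\mu\downarrow0$ along which unit maximizers $x_\mu$ in (7) converge to some $x$. If $Q_0x\ne0$, then $\mu\eta\to0$ along that sequence. If $Q_0x=0$, then

$$\mu(\eta-1)\le|x_\mu^HLx_\mu|^2\to|x^HL_0x|^2\le\|PL_0P\|^2 .$$

Thus $\limsup\mu\eta\le\|PL_0P\|^2$.

On the kernel of $Q_0$, the operator $PL_0P$ is $-\frac12I$ plus an antisymmetric operator, and is therefore normal. It follows that $P(I+L_0)$ has an eigenvalue $\xi_0$ with real part $\frac12$ and modulus $\|PL_0P\|$. Since $\mu Q^{-1}W\to P(I+L_0)$, the matrix $\mu Q^{-1}W$ has an eigenvalue $\xi\to\xi_0$. Then $1-\mu/\xi$ is an eigenvalue of $I-W^{-1}Q$, so

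$$\frac1{\eta_{\rm true}}\le1-\Big|1-\frac\mu\xi\Big|^2=\frac{\mu\,(2\operatorname{Re}\xi-\mu)}{|\xi|^2}.$$

Hence $\liminf\mu\eta_{\rm true}\ge\|PL_0P\|^2$. Together with $\eta_{\rm true}\le\eta$, this proves the first two limits. □

In the next two examples, $\mathbf 1$ is an eigenvector of $Q$ with eigenvalue greater than $1$. With $b=\mathbf 1$ and $C\ge1$, they are SVM duals with an interior solution.

### 5.1. *The worst-case constant*

Take $Q_0=\mathbf 1\mathbf 1^\top$, which gives the example of Sun and Ye [13]. Here $n=m$, and the ridge $\mu$ equals the parameter $\mu$ of Section 4. The kernel of $Q_0$ has the orthogonal basis $x=(\xi^j)_{j=1}^m$, where $\xi^m=1$ and $\xi\ne1$. Since $(L_0x)_j=(\xi^j-\xi)/(\xi-1)$, we have $PL_0x=x/(\xi-1)$. Therefore

$$\|PL_0P\|^2=\frac1{4\sin^2(\pi/m)}\qquad\text{and}\qquad\lim_{\mu\downarrow0}\frac{\eta_{\rm true}}{\Gamma(m,\mu)}=1 .$$

The leading constant of Theorem 4(a) is thus optimal for every $m\ge3$.

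By contrast, the Wirtinger inequality with fixed endpoints [3] gives $\|L_0P\|^2=1/(4\sin^2\frac\pi{2m})$. On this example, even the exact single-pass bound loses a factor $4\cos^2\frac\pi{2m}$ in the limit.

### 5.2. *Separation from single-pass bounds*

Let $m$ be even, let $v=m^{-1/2}(1,\dots,1,-1,\dots,-1)^\top$ have $m/2$ entries of each sign, and take

$$Q_0=\tfrac12(I-vv^\top)+\frac{m+1}{2m}\mathbf 1\mathbf 1^\top .$$

This matrix has unit diagonal, and its kernel is spanned by $v$, so $\|PL_0P\|^2=1/4$. Its off-diagonal entries within each half equal $1/2$. Hence $2\sqrt m\,(L_0v)_i=i-1$ for $i\le m/2$. Using $L_0v=-v-L_0^\top v$, we also get $2\sqrt m\,(L_0v)_i=m-i+2$ for $i>m/2$. It follows that $\|L_0v\|^2\ge m^2/48$, and by Theorem 7,

$$\lim_{\mu\downarrow0}\frac{\eta_{\rm one}}\eta\ge\frac{m^2}{12}.$$

The same example shows that the coefficient $1/4$ in Corollary 2(a) is optimal.

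A separation persists when the order is random. One given point precedes point $p$ with probability $1/2$, and two given points do so with probability $1/3$. For a unit vector $v$, this yields

$$\mathbb E\|Lv\|^2\ge\frac16\sum_{p\ne q}Q_{pq}^2v_q^2 .$$

If all $|Q_{pq}|\ge\kappa>0$, taking $v=v_1$ gives $\mathbb E[\eta_{\rm one}]\ge\kappa^2(m-1)/(6\lambda_1)$. When also $\lambda_j\ge cj^2\lambda_1$, with $c$ and $\kappa$ fixed, the bound of Corollary 2(b) is smaller by a factor of order at least $m/\log m$.

## 6. Conclusion

We showed that cyclic dual coordinate descent can converge much faster than its worst pass suggests, and that clipping does not destroy this advantage. The resulting rate is valid for every kernel matrix and is asymptotically exact for small ridges with an interior solution. We also determined the leading constant of the worst-case eventual rate. We do not know whether the factor $4$ in the global bound of Theorem 4(b) is necessary.
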